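# Subpolynomial-Time Kernel-Based Solvers for Periodic Nonlinear Elliptic PDEs with Low-Rank Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker-structured kernel solvers avoid the full Gram matrix, but they still store one unknown per grid point, and no bound is known on the work needed to train them. We determine how far product structure can reduce this work for elliptic problems. We consider elliptic systems of any order on a torus of fixed dimension, fully nonlinear or in divergence form, with polynomial nonlinearity and Hölder leading coefficients. The coefficients are supplied as tensor trains of rank $R$ in the binary digits of the coordinates, where $R$ is at least the number of digits per coordinate and at most $1/\epsilon$. We give a deterministic kernel solver that computes every nondegenerate solution obeying given a priori bounds, to accuracy $\epsilon$, in
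$$\exp\Big(O\big(\sqrt{\log(1/\epsilon)\,\log R}\,\big)\Big)$$
operations. It needs no initial guess and no assumption on the rank of the solution. For $R=\epsilon^{-o(1)}$ the cost is $\epsilon^{-o(1)}$, although the coefficients may be nowhere differentiable. Under the Exponential Time Hypothesis, and for regularly growing ranks with $\log^2(1/\epsilon)\le R\le\epsilon^{-o(1)}$, the exponent is optimal up to a constant factor among all deterministic algorithms.

## 1 Introduction

Kernel methods and Gaussian processes solve partial differential equations (PDEs) with little problem-specific design. Chen et al. (2021) gave a general method for nonlinear equations, and Batlle et al. (2025) proved convergence rates for it. Xu et al. (2025) removed the differential operators from the kernel and placed the collocation points on a grid. With a product kernel, the Gram matrix is then a Kronecker product of small matrices. Their aim was to afford the very fine grids that rough or oscillatory solutions demand.

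Two obstacles remain. First, the unknown tensor is as large as the grid, and a grid that resolves a $C^\alpha$ coefficient to accuracy $\epsilon$ has in general about $\epsilon^{-d/\alpha}$ points. Second, the analysis concerns a global minimizer of a nonconvex problem. Xu et al. report that training takes many iterations and that Gauss–Newton often diverges. One would like to give the unknowns the same product structure as the Gram matrix, down to the individual digits of the coordinates. The difficulty is that every multiplication and every inversion can increase the rank.

We show that for elliptic equations this growth stays subpolynomial, and we identify the resulting complexity. Our contributions are as follows.

- **Framework.** We prove that elliptic systems with polynomial nonlinearity on the torus pass low rank from their coefficients to their solutions. With Hölder bounds on the leading coefficients and on the top derivatives of the solution, rank $R$ becomes at most $\exp(O(\sqrt{\log(1/\epsilon)\log R}))$, for $\log(1/\epsilon)\le R\le1/\epsilon$. The nonlinearity may be large and may involve the highest derivatives.
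- **Computational Method.** We expand a homotopy in a power series and compute its terms by rounded linear iterations. All linear operators are built from squared exponential (SE) kernels, and the grid is never enumerated.
- **Theorem.** The solver finds all solutions that obey given regularity and stability bounds. Its total cost obeys the same bound as the rank, with constants depending on the dimension and on those bounds. This extends to nondegenerate semilinear Dirichlet problems on a cube.
- **Lower Bounds.** In the range stated in the abstract, the rank bound is sharp up to the constant in the exponent. Under the Exponential Time Hypothesis (ETH), so is the running time, even for an algorithm that only returns the mean of the solution.

## 2 Background

**Kernel models on a grid.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\mathcal M$ be the uniform grid of spacing $h=2^{-N}$. The model space of Xu et al. (2025) consists of the functions
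$$\hat u(x)=h^d\sum_{y\in\mathcal M}\mathcal A_y\prod_{j=1}^d\kappa(x_j-y_j). \tag{1}$$
They parametrize this space by nodal values. We take $\kappa$ to be a periodized SE kernel and store $\mathcal A$ in compressed form. We identify a tensor on $\mathcal M$ with the function that is constant on each grid cell.

**Cuts and ranks.** A *cut* is a vector $\ell\in\{0,1,\dots,\infty\}^d$. It splits $x\in[0,1)^d$ as $x'+x''$, where $x_j'$ retains the first $\ell_j$ binary digits of $x_j$. The *rank* of $v$ across the cut is the least $r$ for which
$$v(x)=\sum_{i=1}^r v_i'(x')\,v_i''(x'')$$
with bounded measurable factors. For $d=2$ and $\ell=(\infty,0)$, this is the usual separation rank. We write $\operatorname{rank}_\epsilon v$ for the least rank of a function within $\epsilon$ of $v$ in $L^\infty$. For vectors and matrices we take the maximum over the entries.

**Tensor trains.** List the $dN$ digits of a grid point so that, within each coordinate, they run from most to least significant. Group consecutive digits into modes. We call this a *layout*, and write $b$ for the largest number of values that a mode takes. Each bond between adjacent modes is a cut. A tensor train (TT) of rank $R$ represents a tensor of rank at most $R$ across every bond by $O(dNbR^2)$ numbers (Oseledets, 2011). The *binary* layouts, with $b=2$, are the quantized tensor trains of Oseledets and Khoromskij; see Khoromskij (2011).

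**Notation.** Logarithms are to base 2, and $L=\log(1/\epsilon)$. We put $\Lambda=(1-\Delta)^{1/2}$ and $\Gamma_s=e^{s^2\Delta}$. Thus $\Gamma_s$ is convolution with a product SE kernel of length-scale $\sqrt2\,s$.

## 3 Our Framework

Fix integers $k,e\ge0$ with $q=k+e\ge1$. For $u:\mathbb T^d\to\mathbb R^m$ let $\mathcal Du=(\partial^\beta u)_{|\beta|\le k}$. We consider the system of $m$ equations
$$\mathcal P(u):=\sum_{|\gamma|\le e}\partial^\gamma F_\gamma(x,\mathcal Du)=0,\qquad F_\gamma(x,w)=\sum_{|\mu|\le p}a_{\gamma\mu}(x)\,w^\mu . \tag{2}$$
Sources are the coefficients with $\mu=0$. The coefficients with $|\gamma|=e$ are called *leading*. Fully nonlinear second-order equations have $(k,e)=(2,0)$, and those in divergence form have $(k,e)=(1,1)$.

We solve for $\rho=\Lambda^ku$. With the column $\mathsf G=(\partial^\beta\Lambda^{-k})_{|\beta|\le k}$ and the row $\mathsf E=(\partial^\gamma\Lambda^{-e})_{|\gamma|\le e}$, equation (2) becomes
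$$\mathcal F(\rho;a):=\mathsf E\,F(x,\mathsf G\rho)=0 .$$
Let $\hat a$ be the supplied coefficients. We smooth them to $\tilde a=\Gamma_{s_0}\hat a$ and abbreviate $\mathcal F=\mathcal F(\cdot\,;\tilde a)$. From a trigonometric polynomial $\rho_0$ we follow the path
$$\mathcal F(\rho(t))=(1-t)\,\mathcal F(\rho_0),\qquad \rho(t)=\sum_{j\ge0}\rho_jt^j . \tag{3}$$
Write $\mathsf J=\mathcal F'(\rho_0)$, and write $[t^j]$ for the coefficient of $t^j$. Then
$$\mathsf J\rho_j=y_j,\qquad y_1=-\mathcal F(\rho_0),\qquad y_j=-[t^j]\,\mathcal F\Big(\sum_{i<j}\rho_it^i\Big)\quad(j\ge2). \tag{4}$$
Every point of the path solves an elliptic system with low-rank coefficients. This is what controls the ranks of all the $\rho_j$ at once.

**Efficient Computation.** We use length-scales $s_0>s>s_1$, each a fixed power of $\epsilon$, and the filter $S=I-(I-\Gamma_s)^{n_0}$ with a fixed integer $n_0$. We approximate the kernels of $S$, $\mathsf GS$, $\Gamma_{s_1}\mathsf E$ and $\Gamma_{s_0}$ by piecewise polynomials. The resulting grid convolutions are denoted $\hat S$, $\hat{\mathsf G}$, $\hat{\mathsf E}$ and $\hat\Gamma$. The discrete residual is $\hat{\mathcal F}(z)=\hat{\mathsf E}F(x,\hat{\mathsf G}z)$, evaluated with the coefficients $\hat\Gamma\hat a$.

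**Algorithm 1.** For each $\rho_0$ in a fixed finite set of trigonometric polynomials, do the following.

1. Let $z_0$ be the grid samples of $\rho_0$, and let $\hat{\mathsf J}=\hat{\mathcal F}'(z_0)$.
2. For $j=1,\dots,\lceil L\rceil$, form $\hat y_j$ as in (4), using $\hat{\mathcal F}$ and $z_0,\dots,z_{j-1}$. Obtain $z_j$ from $z=0$ by $O(L)$ updates
$$z\leftarrow\operatorname{Round}_{r'}\big(\hat S^\top\hat Sz-\omega\,\hat{\mathsf J}^\top(\hat{\mathsf J}z-\hat y_j)\big), \tag{5}$$
where $\operatorname{Round}_{r'}$ is TT rounding of each component to rank $r'$. Abandon the run if an iterate has $L^2$ norm above $1/s$.
3. Put $z=\sum_jz_j$. Accept it if $\|z\|_2\le1/s$, $\|\hat{\mathsf G}z\|_{4p}\le C$ and $\|\hat{\mathcal F}(z)\|_2\le\epsilon/2$. In that case return (1), with the kernel of $\Gamma_{s_1}$ and with $\mathcal A$ the $\beta=0$ component of $\hat{\mathsf G}z$.

The parameters are chosen in Appendix C.

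## 4 Convergence Analysis

Fix $0<\alpha<1/2$, $\sigma=\alpha/2$ and $B\ge1$. Constants $C,c,\epsilon_0>0$ depend only on $d,m,k,e,p,\alpha,B$. We always take $\epsilon\le\epsilon_0$.

**Assumption 4.1.**

- *(C1) (Coefficients)* The leading coefficients have $C^\alpha$ norm at most $B$. The others have $L^\infty$ and $H^\alpha$ norms at most $B$.
- *(C2) (Ellipticity)* The solution satisfies $\|u^*\|_{C^{k,\alpha}}\le B$. For all $x$ and all real $\xi$, the matrix
$$A_x(\xi)=\sum_{|\gamma|=e,\,|\beta|=k}(i\xi)^{\gamma+\beta}\,\partial_{w_\beta}F_\gamma(x,\mathcal Du^*(x))$$
has smallest singular value at least $|\xi|^q/B$.
- *(C3) (Stability)* The linearization $\mathsf J_*=\partial_\rho\mathcal F(\Lambda^ku^*;a)$ is invertible on $L^2$ and on $C^\sigma$, with inverses of norm at most $B$.

We call a solution satisfying (C2) and (C3) *$B$-regular*. For a scalar second-order elliptic equation with $e\le1$, (C3) holds with some $B$ whenever the linearized equation has only the zero solution. This is the classical Schauder and $L^2$ theory (Gilbarg and Trudinger, 2001, Chapters 6, 8 and 9).

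Our first result does not use (C3).

**Theorem 4.2 (Rank).** *Let $u$ solve (2), where $u$ and the coefficients may be complex. Suppose that the leading coefficients have $C^\sigma$ norm at most $B$, that the others have $L^\infty$ norm at most $B$, and that $u$ satisfies (C2) with $\sigma$ in place of $\alpha$. Fix any cut, and let $L\le R\le1/\epsilon$. If $\operatorname{rank}_{\epsilon^2}a_{\gamma\mu}\le R$ for all coefficients, then*
$$\operatorname{rank}_\epsilon\mathcal Du\le\exp\big(C\sqrt{L\log R}\big).$$

**Theorem 4.3 (Solver).** *Assume (C1). Suppose that each coefficient is supplied, within $\epsilon^C$ in $L^2$, by a TT of rank at most $R$ in a common layout, where $h=2^{-N}\le\epsilon^C$ and $N\le R\le1/\epsilon$. Then Algorithm 1 uses at most*
$$b\,\exp\big(C\sqrt{L\log R}\big)$$
*arithmetic operations. It returns at most $C$ functions of the form (1), with $\mathcal A$ in TT format, such that:*

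1. *every $B$-regular solution of (2) is within $\epsilon$ of one of them in $C^k(\mathbb T^d)$;*
2. *each returned function satisfies $\|\mathcal P(\hat u)\|_{H^{-e}}\le\epsilon$.*

*If $b=2$ and the input entries are rationals with at most $R$ bits, the same bound holds for bit operations.*

**Corollary 4.4 (Dirichlet problems).** *Let $\Omega=(0,\frac12)^d$, and let $u^*$ be a Lipschitz weak solution of*
$$-\Delta u=F(x,u,\nabla u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
*Suppose that $F$ is a polynomial with coefficients in $L^\infty\cap H^\alpha$, whose extensions by zero are supplied as in Theorem 4.3. Suppose that the linearized Dirichlet problem has only the zero solution. Then a list of bounded length containing an $\epsilon$-approximation of $u^*$ in $C^1(\overline\Omega)$ can be computed at the cost stated in Theorem 4.3. Here the constants also depend on $F$ and $u^*$.*

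For the lower bounds we use the linear problems
$$(1-f)(1-\Delta)u=g,\qquad \|f\|_{C^1}\le\tfrac14,\quad\|g\|_{C^1}\le1, \tag{6}$$
where $f$ and $g$ are real trigonometric polynomials in $x_1$. They satisfy Assumption 4.1 with a fixed $B$, since $\mathsf J_*$ is multiplication by $1-f$. Recall that ETH asserts that, for some $c>0$, no deterministic algorithm decides 3-SAT with $n$ variables in time $O(2^{cn})$.

**Theorem 4.5 (Lower bounds).** *Let $\lambda:\mathbb N\to\mathbb N$ be computable in time polynomial in $L$, with $2\log L\le\lambda(L)=o(L)$ and $\lambda(L+1)\le2\lambda(L)$ for large $L$. Put $\epsilon=2^{-L}$ and $R=2^{\lambda(L)}$. Consider the problems (6) in which $1-f$ and $g$ have rank at most $R$ across every cut.*

*(a) For every large $L$, there are such a problem and an integer $l<L$ for which $\operatorname{rank}_\epsilon u\ge\exp(c\sqrt{L\log R})$ across every cut with $\ell_1=l$.*

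*(b) Assume ETH. There is $c>0$ such that no deterministic algorithm, given binary-layout input as in Theorem 4.3, computes $\int u$ within $\epsilon$ for all these problems in $O(\exp(c\sqrt{L\log R}))$ bit operations.*

For (6), any function returned by Algorithm 1 gives $\int u$ within $O(\epsilon)$ by one TT contraction. Theorems 4.3 and 4.5(b) therefore match. The proofs are in Appendices A–D.

## 5 Related Work

The error bounds of Batlle et al. (2025) and Xu et al. (2025) cover a wider class of equations and domains than ours, but they do not bound the cost of optimization. Chen et al. (2025) obtain near-linear cost per iteration by sparse Cholesky factorization. Yuan et al. (2026) replace the full tensor of Xu et al. by a low-rank one, train it by alternating least squares, and prove expressivity and convergence of minimizers. Sands et al. (2026) report strong compression with adaptive-rank solvers for nonlinear systems.

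Logarithmic or polylogarithmic rank bounds are known for inverses of Laplace-like operators (Grasedyck, 2004; Dahmen et al., 2016). In binary layouts they are known under analytic or weighted analytic regularity (Kazeev and Schwab, 2018; Kazeev et al., 2022). Where these results apply, they are stronger than Theorem 4.2.

For general linear low-rank operator equations, the closest result is that of Kressner and Uschmajew (2016). They count rank growth along a fixed-point iteration and obtain ranks $\epsilon^{-O(1)}$. Bachmayr and Dahmen (2015) prove near-optimal complexity for linear equations, assuming that the solution is compressible. To our knowledge, no subpolynomial rank or cost bound has been published for general Hölder low-rank coefficients, even in the linear case.

Our proofs borrow several ideas:

- We use the rank counting of Kressner and Uschmajew, but on small cubes, where the contraction factor is tiny.
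- The separation of scales follows Ewald (1921) and Calderón (1964). The local expansion in trees is modeled on Hairer (2014).
- Power-series continuation is due to Cochelin (1994) and his coworkers. We obtain analyticity by the parameter trick of Angenent (1990).
- Thresholding above the target rank is a device from sparse recovery (Jain et al., 2014).
- The grouping in our reduction follows the $k$-SUM lower bound of Pătraşcu and Williams (2010).

Kawamura et al. (2017) proved that the Poisson problem is #P-hard when the data are only assumed to be polynomial-time computable.

## 6 Examples

We report no numerical experiments. The following examples show what the theorems cover.

**Rough and oscillatory coefficients.** A function $\cos(2\pi\nu\cdot x)$ has rank at most 2 across every cut, whatever its frequency. Hence the nowhere differentiable Weierstrass function $\sum_j3^{-\alpha j}\cos(2\pi3^j\nu\cdot x)$ has rank $O(L)$ at accuracy $\epsilon^C$. Periodic analytic functions have rank $L^{O(1)}$. Indicators of boxes have bounded rank, and are allowed as non-leading coefficients. For fixed sums and products of these functions, the cost is $\exp(O(\sqrt{L\log L}))$.

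**Monge–Ampère and diffusion equations.** Every $C^{2,\alpha}$ solution of $\det(I+\nabla^2u)=f+u$ with $I+\nabla^2u\succ0$ is $B$-regular for some $B$, by the maximum principle. So is the solution of $-\nabla\cdot(a\nabla u)+u=f$, for a uniformly positive definite Hölder matrix $a$ and $f\in L^\infty\cap H^\alpha$.

**Nonlinear elliptic and Eikonal equations.** Xu et al. test $-\Delta u+u^3=f$ and $|\nabla u|^2=f^2+\nu\Delta u$, with zero boundary values. The maximum principle makes both linearizations injective. Corollary 4.4 therefore applies for fixed $\nu>0$, including with discontinuous low-rank sources.

**Arbitrary one-dimensional factors.** Suppose that Assumption 4.1 holds, and that each coefficient is a sum of boundedly many products of univariate splines of bounded degree on $n=2^{N_0}\le1/\epsilon$ equal cells. Order the digits by coordinate, and group the first $N_0$ digits of each coordinate into one mode. Then $b=n$, and we may take $R=O(L)$. The cost is $n\,\epsilon^{-o(1)}$, although the data occupy $n^d$ cells.

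## 7 Conclusion

For nondegenerate periodic elliptic systems with polynomial nonlinearity and low-rank data, product structure can be carried from the Gram matrix to the whole computation. In binary layouts and fixed dimension, the cost is $\exp(O(\sqrt{L\log R}))$. Under ETH, and in the range of Theorem 4.5, only the constant in the exponent can be improved. A natural next step is a practical method with the same guarantee.

# Appendix

## A Auxiliary Lemmas

A positive number is *moderate* if it lies between $\epsilon^C$ and $\epsilon^{-C}$. A *piece* is a polynomial of degree at most $CL$ times the indicator of a box.

**Lemma A.1.** *Across any cut, rank is subadditive under sums and submultiplicative under products, and*
$$\operatorname{rank}(v*w)\le2^d\operatorname{rank}v\,\operatorname{rank}w .$$
*A piece supported in $[0,1)^d$ has rank at most $L^C$.*

*Proof.* The claims for sums and products follow from the definition.

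For convolution, take $v=v'v''$ and $w=w'w''$ of rank one. Put $\zeta_j=2^{-\ell_j}$ if $y_j''>x_j''$, and $\zeta_j=0$ otherwise. Then $(x-y)'=x'-y'-\zeta$ modulo 1, and $(x-y)''=x''-y''+\zeta$. Split $\int v(y)w(x-y)\,dy$ according to the at most $2^d$ values of $\zeta$. Each part is a function of $x'$ times a function of $x''$.

Finally, $x_j^n=(x_j'+x_j'')^n$ has rank at most $n+1$. The indicator of an interval has rank at most 3, since it covers at most two cells partially. ∎

These rules are constructive. Sums, products, inner products and rounding of TTs cost $b$ times a polynomial in $N$ and the ranks (Oseledets, 2011). The same is true of grid convolution, which passes the carry $\zeta$ along the bonds and uses the FFT within a mode (Hackbusch, 2011). The grid samples of a piece have explicit TT cores, given by the binomial formula and by digitwise comparison with the endpoints (Oseledets, 2013).

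Call a function $v$ on $\mathbb R^d$ *analytic at scale $s$* if $\|\partial^\gamma v\|_\infty\le A\,\gamma!\,s^{-|\gamma|}$ for all $\gamma$, with $A$ moderate. Call it a *bump at scale $s$* if also $|v(x)|\le Ae^{-c|x|/s}$. We will check the derivative bounds on the Fourier side, using
$$|\xi^\gamma|\le\gamma!\,s^{-|\gamma|}e^{s|\xi|_1}. \tag{7}$$

**Lemma A.2.** *Let $s\le L$ and $\tau$ be moderate.*

1. *If $v$ is analytic at scale $s$, then on any cube of side at most $L^3s$ it is within $\tau$ of a sum of $L^C$ pieces.*
2. *If $v$ is a bump at scale $s$, there is a sum $\tilde v$ of $L^C$ pieces, supported in $|x|_\infty\le CLs$, such that the periodization of $|v-\tilde v|$ is at most $\tau$. The periodization of $\tilde v$ has rank at most $L^C$.*

*Proof.* Divide the cube into $L^C$ cubes of side at most $s/2$. On each, the Taylor term of index $\gamma$ about the center is at most $A4^{-|\gamma|}$. The terms with $|\gamma|\ge n$ sum to at most $2^{d-n}A$, so degree $CL$ suffices.

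For a bump, the part outside $|x|_\infty\le CLs$ has periodization at most $\tau/2$ when $C$ is large. Apply the first claim inside this cube, with tolerance $\tau/L^C$. Then cut the pieces along the integer hyperplanes and use Lemma A.1. ∎

**Lemma A.3.** *Fix $\beta$ and an integer $j\ge0$. Let $s\le1/2$ and $\tau$ be moderate. The periodic kernel of $\partial^\beta\Lambda^{-j}\Gamma_s$ has $C^1$ norm at most $s^{-C}$. It is uniformly within $\tau$ of a sum of $L^C$ pieces, computable in $L^C$ operations.*

*Proof.* The $C^1$ bound follows from the Fourier series. For $j=0$ the kernel is a periodized Gaussian derivative, and that derivative is a bump by (7). For $j\ge1$,
$$\Lambda^{-j}\Gamma_s=c_j\int_0^\infty\theta^{j-1}e^{-\theta^2}e^{(s^2+\theta^2)\Delta}\,d\theta .$$
The range $\theta>C\sqrt L$ contributes at most $\tau/2$. Split the rest into $[0,s]$ and $O(L)$ dyadic intervals. Each interval gives a bump, and Lemma A.2 applies.

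The Taylor coefficients are integrals in $\theta$ of explicit functions. These are holomorphic and bounded by $2^{L^C}$ in a neighborhood proportional to the interval. Gauss quadrature with $L^C$ nodes therefore suffices. ∎

**Lemma A.4.** *Suppose that at each of its $D$ bonds, the tensor $X$ is within $\tau$ in $L^2$ of a tensor of rank $r$ across that bond. If $0<c\le1$ and $r'\ge r+4rD^2/c^2$, then for every $Z$,*
$$\|\operatorname{Round}_{r'}Z-X\|_2\le e^{c}\big(\|Z-X\|_2+2D\tau\big).$$

*Proof.* Rounding visits the bonds in turn, and replaces the current unfolding by its best rank-$r'$ approximation. Consider one such step, in the Frobenius norm. Write $Z=X_0+E$ with $\operatorname{rank}X_0\le r$. Let $Q$ project onto the leading $r'$ left singular vectors of $Z$, and put $Y=(I-Q)Z$. Then
$$\|Y\|\le\|E\|,\qquad\|(I-Q)X_0\|\le2\|E\|,\qquad\|Y\|_{\rm op}\le\frac{\|E\|}{\sqrt{r'-r}},$$
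the last by Weyl's inequality. Since $\langle Z,Y\rangle=\|Y\|^2$ and $(I-Q)X_0$ has rank at most $r$,
$$\|QZ-X_0\|^2=\|E\|^2-\|Y\|^2+2\langle(I-Q)X_0,Y\rangle\le\Big(1+4\sqrt{\tfrac r{r'-r}}\Big)\|E\|^2 .$$
One step thus changes a distance $\delta$ from $X$ into at most $(1+c/D)(\delta+2\tau)$. Iterate $D$ times. ∎

## B Proof of Theorem 4.2

We first bound the rank of an approximate fixed point on a small cube. Vectors carry the maximum norm.

**Lemma B.1.** *Let $Q_0\supset\dots\supset Q_K$ be cubes, and let $T$ be a matrix kernel with $Q_j-\operatorname{supp}T\subset Q_{j-1}$. Let $\mathcal N(x,w)$ be a polynomial of degree at most $p$ in a bounded number of variables $w$, and put $\mathcal Tw=T*\mathcal N(\cdot,w)$. Suppose that $T$, $V$ and the coefficients of $\mathcal N$ have rank at most $r_0$. Suppose also, for some $\theta,\tau\le1/4$, that:*

1. *$|\mathcal Tw|\le\theta$ on $Q_j$ whenever $w$ is complex and $|w|\le4$ on $Q_{j-1}$;*
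2. *$|W|\le1$ on $Q_0$, and $|W-V-\mathcal TW|\le\tau$ on $Q_1$.*

*Then on $Q_K$ the function $W$ is within $2\tau+5\theta^K$ of a function of rank at most $(2r_0)^{CK}$.*

*Proof.* We have $|V|\le2$ on $Q_1$. Define polynomials in $\zeta\in\mathbb C$ by $Z_0=0$ and
$$Z_j(\zeta)=V+\zeta\,\mathcal TZ_{j-1}(\zeta).$$
By induction, $|Z_j(\zeta)|\le3$ on $Q_j$ for $|\zeta|\le1/\theta$.

By Cauchy's estimate, $\mathcal T$ is $\theta$-Lipschitz from the ball of radius 3 in $L^\infty(Q_{j-1})$ to $L^\infty(Q_j)$. Hence $|Z_K(1)-W|\le2\tau+\theta^K$ on $Q_K$. Also $|[\zeta^i]Z_K|\le3\theta^i$ there, so dropping the terms with $i\ge K$ changes $Z_K(1)$ by at most $4\theta^K$.

Expanding the recursion writes each component of $[\zeta^i]Z_K$ as a sum over ordered rooted trees with $i$ internal vertices. Each internal vertex carries an entry of $T$ and a coefficient of $\mathcal N$, and has at most $p$ children. Each other vertex carries a component of $V$. A tree has at most $pi+1$ vertices, and is determined by the depth-first list of their labels, which come from a bounded alphabet. So there are at most $C^{i+1}$ trees. By Lemma A.1, each has rank at most $2^{di}r_0^{(p+2)i+1}$. Sum over $i<K$. ∎

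Now set
$$n=\big\lceil\sqrt{L\log R}\,\big\rceil,\qquad H=2^{-n},\qquad K=\Big\lceil\frac{16L}{\sigma n}\Big\rceil,\qquad\delta=(L^3H)^\sigma .$$
Then $\sqrt L\le n\le L+1$ and $\delta\ge H\ge\epsilon/2$. Fix a dyadic cube $Q_K$ of side $H$, with center $x_0$. Write $U=\mathcal Du$.

**Step 1: separating scales.** Write $A(\xi)=A_{x_0}(\xi)=\sum(i\xi)^{\gamma+\beta}A_{\gamma\beta}$, and put $A^\dagger(\zeta)=A(\bar\zeta)^*$. Define kernels on $\mathbb R^d$ by
$$\hat\Phi=e^{-A^\dagger A},\qquad\hat\Psi=2q\,e^{-A^\dagger A}A^\dagger .$$
For $|\operatorname{Im}\zeta|_\infty\le1$, the Hermitian part of $A^\dagger A(\zeta)$ is at least $c|\operatorname{Re}\zeta|^{2q}-C$. Both transforms are therefore entire, and bounded in this strip by $Ce^{-c|\operatorname{Re}\zeta|^{2q}}$. Shifting contours and using (7) shows that $\Phi$, $\Psi$ and their derivatives of order at most $q$ are bumps at scale 1, with bounded amplitude. Also $\int\Phi=I$.

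Write $\phi_s=s^{-d}\phi(\cdot/s)$. By homogeneity,
$$\partial_s\hat\Phi(s\xi)=-s^{q-1}\hat\Psi(s\xi)A(\xi). \tag{8}$$
By (2), we have $\sum A_{\gamma\beta}\partial^{\gamma+\beta}u=\sum_{|\gamma|\le e}\partial^\gamma g_\gamma$, where
$$g_\gamma=\mathbf 1_{|\gamma|=e}\sum_{|\beta|=k}A_{\gamma\beta}U_\beta-F_\gamma(x,U)$$
is bounded. Let $s_*=\epsilon^{2/\sigma}$. Since $U\in C^\sigma$, we have $\|U-\Phi_{s_*}*U\|_\infty\le C\epsilon^2$. Integrating (8) from $s_*$ to $H$ gives
$$U=\Phi_H*U+T^0*g+O(\epsilon^2),\qquad T^0_{\beta\gamma}=\int_{s_*}^Hs^{q-|\beta|-|\gamma|}(\partial^{\beta+\gamma}\Psi)_s\,\frac{ds}s . \tag{9}$$

Splitting the integral dyadically writes $T^0$ as a sum of $O(L)$ bumps at scales at most $H$. By Lemma A.2 we may replace it in (9) by a kernel $T$ of rank $L^C$, supported in $|x|_\infty\le CLH$, with
$$\|T_{\beta\gamma}\|_1\le\begin{cases}CL,&|\beta|=k\text{ and }|\gamma|=e,\\ CH,&\text{otherwise.}\end{cases} \tag{10}$$
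Enlarge $Q_K$ repeatedly by this support radius to obtain $Q_{K-1},\dots,Q_0$. Since $K\le C\sqrt L$, the side of $Q_0$ is at most $L^3H<1$.

The Fourier series and (7) show that $\Phi_H*U$ is analytic at scale $H$, with amplitude $CH^{-d}$. On $Q_0$ it is therefore within $\epsilon^2$ of a function of rank $L^C$.

**Step 2: the local equation.** Put $W=U-U(x_0)$, so that $|W|\le C\delta$ on $Q_0$. Up to additive constants, $g=\mathcal N(x,W)$, where
$$\mathcal N_\gamma(x,w)=\sum_{|\beta|=k}A_{\gamma\beta}w_\beta-F_\gamma(x,U(x_0)+w)+F_\gamma(x_0,U(x_0))\qquad(|\gamma|=e),$$
and $\mathcal N_\gamma(x,w)=-F_\gamma(x,U(x_0)+w)$ for $|\gamma|<e$.

Split $w$ into $w^{\rm top}$, the components with $|\beta|=k$, and $w^{\rm low}$, the rest. For $x\in Q_0$ and $|w|\le1$, the choice of $A_{\gamma\beta}$ and the Hölder bound give
$$|\mathcal N_\gamma|\le C\big(\delta+|w^{\rm low}|+|w^{\rm top}|^2\big)\quad(|\gamma|=e),\qquad|\mathcal N_\gamma|\le C\quad(|\gamma|<e). \tag{11}$$
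Replace the coefficient functions in $\mathcal N$ by their rank-$R$ approximations. This changes $\mathcal N$ by $O(\epsilon^2)$ and preserves (11). Absorbing constants into $V$, we obtain on $Q_1$
$$W=V+T*\mathcal N(\cdot,W)+O(L\epsilon^2),\qquad\operatorname{rank}V\le L^C .$$

**Step 3: smallness.** Measure the top components in units of $\delta^{1/2}$, and the others in units of $\delta^{3/4}$. In these units, $|W|\le1$ on $Q_0$.

Suppose that $|w|\le4$ in these units. Then (11) gives $|\mathcal N_\gamma|\le C\delta^{3/4}$ for $|\gamma|=e$. By (10), these terms contribute at most $CL\delta^{1/4}$ units to the top components of $\mathcal Tw$, and at most $CH$ units to the others. The terms with $|\gamma|<e$ contribute at most $CH\delta^{-3/4}\le C\delta^{1/4}$ units.

For small $\epsilon$, Lemma B.1 therefore applies with
$$\theta=CL\delta^{1/4}\le2^{-\sigma n/8},\qquad\tau=CL\epsilon^2\delta^{-3/4}\le\epsilon/4,\qquad r_0=R^C .$$
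We have $\theta^K\le\epsilon^2$, and both units are at most 1. So on $Q_K$, the function $U$ is within $\epsilon$ of a function of rank $R^{CK}$.

**Step 4: assembly.** Multiply each local approximation by the indicator of its cube, and sum over the $2^{dn}$ cubes. The total rank is at most
$$3^d\,2^{dn}R^{CK}\le\exp\big(Cn+C(L/n+1)\log R\big)\le\exp\big(C\sqrt{L\log R}\big).\qquad∎$$

## C Proofs of Theorem 4.3 and Corollary 4.4

We use the following standard facts (Taylor, 2011, Chapter 13). For $0<\sigma<1$, the map $\Lambda^k:C^{k,\sigma}\to C^\sigma$ is an isomorphism. The entries of $\mathsf G$ and $\mathsf E$ are bounded on $C^\sigma$ and on $L^2$. The entries of $\mathsf E$ with $|\gamma|<e$ map $L^{4d}$ into $W^{1,4d}\subset C^{3/4}$.

Let $\|a\|_*$ be the maximum of the $C^\sigma$ norms of the leading coefficients and the $L^{4d}$ norms of the others. Then $(\rho,a)\mapsto\mathcal F(\rho;a)$ is a continuous polynomial map into $C^\sigma$, for $\rho\in C^\sigma$ and this norm on $a$. Multiplication by an $L^{4d}$ function maps $L^2$ to $H^{-1}$, by Sobolev embedding and duality. Hence $\partial_\rho\mathcal F$ is Lipschitz on bounded sets, both as an operator on $C^\sigma$ and as an operator on $L^2$.

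Let $\eta=\epsilon^C$ bound $h$, the input error, and the error in the piecewise polynomial kernels. Its exponent is chosen last. Note that $R\ge N\ge L$. Fix a $B$-regular solution, and put $\rho^*=\Lambda^ku^*$.

**Step 1: smoothing the data.** Take $s_0=\epsilon^{2d/\sigma}$, and require $\eta\le s_0^{d+2}$. Then $\|\Gamma_{s_0}(\hat a-a)\|_{C^1}\le Cs_0$. By (C1) and interpolation, $\|\Gamma_{s_0}a-a\|_*\le Cs_0^{\sigma/d}$. Thus
$$\|\tilde a-a\|_*\le C\epsilon^2,\qquad\|\tilde a\|_\infty\le C. \tag{12}$$
The function $\tilde a$ is entire. Its derivatives of order at most two are bounded by $Cs_0^{-2}$ in the strip of width $s_0$. So for $\zeta\in\mathbb C^d$ with $|\zeta|_\infty\le s_0^3$,
$$\|\tilde a(\cdot+\zeta)-\tilde a\|_*\le Cs_0. \tag{13}$$

**Step 2: the path.** Let $\delta>0$ be a small constant. Fejér means converge in $C^\sigma$, uniformly on bounded subsets of $C^\alpha$. Hence there is a finite set of real trigonometric polynomials with rational coefficients, depending only on $\delta$ and the fixed parameters, one of which satisfies $\|\rho_0-\rho^*\|_{C^\sigma}\le\delta$. This is the set used by Algorithm 1. We analyze the run that starts from this $\rho_0$.

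We have $\|\mathcal F(\rho_0)\|_{C^\sigma}\le C\delta$. For complex $|t|<5$, consider the map
$$\rho\mapsto\rho-\mathsf J_*^{-1}\big(\mathcal F(\rho)-(1-t)\mathcal F(\rho_0)\big).$$
It is a $\frac12$-contraction on a complex $C^\sigma$ ball of fixed radius about $\rho^*$, and it moves $\rho^*$ by at most $C\delta$. For small $\delta$ it has a unique fixed point $\rho(t)$ there, holomorphic in $t$. This solves (3), and
$$\rho(0)=\rho_0,\qquad\|\rho(t)-\rho^*\|_{C^\sigma}\le C\delta,\qquad\|\rho(1)-\rho^*\|_{C^\sigma}\le C\epsilon^2 .$$
In particular, $\|\rho_j\|_{C^\sigma}\le C4^{-j}$. Also $\|\mathsf J^{-1}\|_{L^2\to L^2}\le2B$.

By (13), the same argument applies when $\tilde a$ and $\rho_0$ are translated by a complex $\zeta$ with $|\zeta|_\infty\le s_0^3$. The fixed point is bounded and holomorphic in $\zeta$. For real $\zeta$, the translate $\rho(t)(\cdot+\zeta)$ solves the translated equation and lies within $C\delta+C|\zeta|^\sigma$ of $\rho^*$. By uniqueness it is the fixed point. Cauchy's estimates now give
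$$\|\partial^\gamma\rho_j\|_\infty\le C4^{-j}\gamma!\,s_0^{-3|\gamma|}. \tag{14}$$

**Step 3: ranks along the path.** We claim that for every moderate $\tau'$, every bond, and every $j\le\lceil L\rceil$,
$$\operatorname{rank}_{\tau'}\rho_j\le r:=\exp\big(C\sqrt{L\log R}\big). \tag{15}$$

For $|t|=1$, the function $u(t)=\Lambda^{-k}\rho(t)$ solves a system of the form (2). Its coefficients are $\tilde a$, except that $(1-t)\tilde F_\gamma(x,\mathsf G\rho_0)$ is subtracted from $\tilde a_{\gamma0}$. Here $\tilde F$ is $F$ with the coefficients $\tilde a$. For small $\delta$, this system satisfies the bounds and the ellipticity required by Theorem 4.2, with a larger $B$.

By Lemmas A.1 and A.3, its coefficients have rank at most $RL^C$ at every moderate accuracy. Apply Theorem 4.2 with a fixed power of $\epsilon$ in place of $\epsilon$. This gives the bound (15) for $u(t)$, at every moderate accuracy.

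Next, $\rho(t)=\Gamma_{s'}(1-\Delta)^k\Lambda^{-k}u(t)+O(s'^{\,\sigma})$. Taking $s'$ small and moderate, Lemmas A.1 and A.3 give the same bound for $\rho(t)$. Finally, for $n>j$,
$$\rho_j=\frac1n\sum_{t^n=1}t^{-j}\rho(t)+O(4^{-n}).$$
Taking $n=\lceil CL\rceil$ proves (15).

Let $P$ be averaging over grid cells. It acts only on $x''$, so it does not increase the rank across a bond. Moreover, a real matrix has a real best low-rank approximation. Thus (15) supplies the hypothesis of Lemma A.4 for $X=P\rho_j$.

**Step 4: consistency.** Put $s=s_0^6$ and $\tau=s^{n_0-d}$. The multiplier of $I-S$ lies between $0$ and $\min\{1,(s|\xi|)^{2n_0}\}$, and that of $S$ is at most $n_0e^{-s^2|\xi|^2}$. By (14), for each fixed $n_0$ and all small $\epsilon$,
$$\|(I-S)\rho_j\|_{H^d}\le4^{-j}\tau,\qquad\|\mathsf GS\|_{L^2\to L^\infty}\le s^{-d},\qquad\|S\|_{L^2\to L^2}\le1. \tag{16}$$
A spare factor $s^{d/2}$ has absorbed the constants that depend on $n_0$.

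For a tensor $z$, grid convolution with an $\eta$-approximation of a kernel $\phi$ differs uniformly from $\phi*z$ by at most $C\eta(1+\|\phi\|_{C^1})\|z\|_2$. If $z$ is complex and $\|z\|_2\le1/s$, then $\tilde F(x,\mathsf GSz)$ has $C^1$ norm at most $s^{-C}$. Therefore
$$\|\hat{\mathcal F}(z)-\mathcal F(Sz)\|_2\le s_1s^{-C}+\eta\,s_1^{-C}\le\tau, \tag{17}$$
once $s_1$, and then $\eta$, are sufficiently high powers of $\epsilon$. In the same way we ensure that $\|\hat Sz-Sz\|_2\le\tau\|z\|_2$, that $\|P\rho_j-\rho_j\|_2\le\tau$, and that $\|z_0-\rho_0\|_2\le s^d\tau$.

By (16), $\|\mathsf G(Sz_0-\rho_0)\|_\infty\le C\tau$. Cauchy's estimate applied to (17) then gives, for all tensors $z$,
$$\|\hat{\mathsf J}z-\mathsf JSz\|_2\le C\tau\|z\|_2 . \tag{18}$$

**Step 5: the linear solves.** Choose a constant $\omega>0$ with $0\le I-\omega\mathsf J^*\mathsf J\le1-2c_0$, for a constant $c_0>0$. By (18), the linear part of the update (5) differs by $O(\tau)$ from $PS(I-\omega\mathsf J^*\mathsf J)S$. Its norm is therefore at most $1-c_0$. By (4), (16) and (18), the update before rounding moves $P\rho_j$ by at most $C(\tau+\|\hat y_j-y_j\|_2)$.

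There are $D\le dR$ bonds. Use (15) with $\tau'=\tau/D$. Apply Lemma A.4 with $e^c(1-c_0)\le1-c_0/2$, which allows $r'\le\exp(C\sqrt{L\log R})$. After $O(\log(1/\tau))=O(L)$ updates,
$$\|z_j-\rho_j\|_2\le C\big(\tau+\|\hat y_j-y_j\|_2\big). \tag{19}$$

**Step 6: accumulation of errors.** Put $E_j=\sum_{i<j}\|z_i-\rho_i\|_2$, and suppose that $E_j\le s^d$. By (16), for $|t|=1$ the functions $\mathsf GS\sum_{i<j}z_it^i$ and $\mathsf G\sum_{i<j}\rho_it^i$ are both uniformly bounded by a constant. On such arguments, $\mathcal F$ is Lipschitz in $L^2$ by (12). Cauchy's formula and (17) give
$$\|\hat y_j-y_j\|_2\le C(\tau+E_j).$$
With (19), this yields $E_{j+1}\le C_0(E_j+\tau)$, where $C_0\ge1$ does not depend on $n_0$. Hence $E_j\le(2C_0)^j\tau$.

Now fix $n_0$ so large that $(2C_0)^{L+2}\tau\le\epsilon^2s^d$. The induction closes. All iterates stay bounded, so the run is not abandoned. Since $4^{-\lceil L\rceil}\le\epsilon^2$, the sum $z=\sum_jz_j$ satisfies
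$$\|\mathsf GSz-\mathcal Du^*\|_\infty\le C\epsilon^2,\qquad\|\mathcal F(Sz)\|_2\le C\epsilon^2 .$$
It therefore passes the three tests.

**Step 7: the output.** For any accepted $z$, from any run, put $v=\Lambda^{-k}Sz$. Then $\|v\|_{C^{k+1}}\le s^{-C}$, and $\hat u$ is a perturbed Riemann sum for $\Gamma_{s_1}v$. As in (17), our choice of $s_1$ and $\eta$ can ensure
$$\|\hat u-v\|_{C^k}\le s_1s^{-C}+\eta s_1^{-C}\le\epsilon^2 .$$
Together with Step 6, this proves the first claim of the theorem.

The tests give $\|\mathcal Dv\|_{4p}\le C$ and $\|\mathcal F(Sz)\|_2\le\epsilon/2+\tau$. By (12) and Hölder's inequality, replacing $\tilde a$ by $a$ and $v$ by $\hat u$ changes the residual by at most $C\epsilon^2$. This proves the second claim.

**Step 8: cost.** There are $O(1)$ runs, each with $O(L^2)$ roundings. By Lemmas A.1 and A.3, every tensor formed between roundings has rank at most $(r'RL)^C$. This includes $\hat y_j$, which involves $O(L^p)$ products of at most $p$ stored tensors. Since $L\le N\le R$ and $\log R\le L$, the total cost is
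$$b\,(r'R)^C\le b\exp\big(C\sqrt{L\log R}\big).$$

For bit complexity, store each rounded TT in orthogonalized form. Its entries are then at most $2^{R^C}$, because large iterates are abandoned. Each intermediate tensor comes from stored tensors, inputs and kernels by a bounded number of nested sums, products and convolutions. The product of the norms of its cores is thus at most $2^{(r'R)^C}$.

Working with $(r'R)^C$ bits and backward stable QR and SVD makes each truncation exact for a tensor perturbed by at most $\tau/D$. Storing the result adds an error of the same size. This only changes the constant in (19). These factorizations take time polynomial in the matrix size and the precision, so the bound is unchanged. ∎

**Proof of Corollary 4.4.** Let $\chi_j=\operatorname{sgn}\sin2\pi x_j$ and $\chi=\prod_j\chi_j$, and let $\bar x$ be the reflection of $x$ into $\overline\Omega$. The odd extension of $u^*$ solves
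$$\Delta u+\chi F\big(\bar x,\chi u,(\chi\chi_j\partial_ju)_j\big)=0$$
on $\mathbb T^d$, and so lies in $C^{1,\alpha}$. This has the form (2) with $k=e=1$ and constant leading coefficients. Condition (C1) holds because $\alpha<1/2$. A reflection complements the digits of one coordinate, so the ranks grow by a factor of at most $2^d$.

The linearization commutes with the reflections. It therefore preserves the space $O$ of functions that are odd in every coordinate, and also $O^\perp$. It is injective on $O$ by hypothesis.

Let $\Pi$ project onto the trigonometric polynomials in $O^\perp$ with frequencies $|\xi|^2\le\mu$. Subtract $\mu\Pi u$ from the equation. This leaves $u^*$ a solution. On $O^\perp$,
$$\langle(-\Delta+\mu\Pi)v,v\rangle\ge\tfrac12\big(\|\nabla v\|_2^2+\mu\|v\|_2^2\big).$$
For a large constant $\mu$, this dominates the lower-order terms. The new linearization is then injective. It is a compact perturbation of $\Delta-1$, so (C3) holds.

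The extra term does not affect the proof above. In Step 2, translation conjugates the finite matrix $\Pi$, which is a small holomorphic perturbation. In Step 3, $\mu\Pi u(t)$ is a bounded trigonometric polynomial of bounded degree, and is counted as a source. In the algorithm, $\Pi$ is applied through a bounded number of inner products. ∎

## D Proof of Theorem 4.5

Write $\lambda=\lambda(L)$ and $w=\lfloor\lambda/4\rfloor$. In both parts we take
$$f(x)=2\theta\sum_{\nu\in\mathcal S}\cos2\pi\nu x_1$$
for a multiset $\mathcal S$ of positive integers. Then $1-f$ has rank at most $2|\mathcal S|+1$ across every cut, and
$$u=(1-\Delta)^{-1}\sum_{j\ge0}f^jg .$$

**Part (a).** Take $g=1$, and set
$$G=\Big\lfloor\tfrac14\sqrt{L/\lambda}\Big\rfloor,\qquad l=2wG,\qquad Q=2^{2l}+1,\qquad\theta=2^{-11l},$$
$$\mathcal S=\{Q\,j\,2^{wi}:\ 1\le j<2^w,\ 0\le i<G\}.$$
For large $L$ we have $1\le G\le2^{\lambda/4}$. Hence $2|\mathcal S|+1\le2^{3w}\le R$ and $\|f\|_{C^1}\le1/4$.

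Let $u_G=(1-\Delta)^{-1}\sum_{j\le G}f^j$. Its frequencies are $Q\mu$ with $|\mu|<2^{l-1}$, and all contributions to its Fourier coefficients are nonnegative. By expansion in base $2^w$, each $Q\mu$ with $0\le\mu<2^{wG}$ is a sum of at most $G$ elements of $\mathcal S$. So $u_G$ has $2^{wG}$ Fourier coefficients that are at least $\theta^G2^{-7l}$.

Across a cut with $\ell_1=l$,
$$e^{2\pi iQ\mu x_1}=e^{2\pi i\mu x_1'}\,e^{2\pi iQ\mu x_1''}.$$
Give $x'$ and $x''$ their uniform probability measures. The first factors are then orthonormal. There are fewer than $2^l$ second factors, with pairwise inner products at most $2^{-l}/\pi$, so their Gram matrix is at least $\frac12I$. Hence $u_G$ has $2^{wG}$ singular values that are at least $\frac12\theta^G2^{-7l}$.

On the other hand,
$$\|u-u_G\|_2\le2(2^{3w}\theta)^{G+1}\le2\theta^G2^{-8l}.$$
So $u$ has $2^{wG}$ singular values that are at least $\frac14\theta^G2^{-7l}\ge2^{-20Gl}>\epsilon$. Thus $\operatorname{rank}_\epsilon u\ge2^{wG}\ge\exp(c\sqrt{L\lambda})$.

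**Part (b).** By the sparsification lemma (Impagliazzo et al., 2001), ETH implies that 3-SAT needs time exponential in the number of variables plus clauses. The standard reduction to Subset Sum (Cormen et al., 2009, §34.5.5) produces linearly many integers with linearly many bits. Hence there is $c_*>0$ such that the following problem cannot be decided in time $O(2^{c_*n})$: given $n$ integers and a target $t$, all in $[0,2^n)$, does some subset sum to $t$?

*Parameters.* Let $C_1$ be a large absolute constant, and let $L$ be least with $L\lambda(L)\ge C_1n^2$. For large $n$, the conditions on $\lambda$ give
$$L\lambda\le4C_1n^2,\qquad\lambda=o(n),\qquad n\le L\le2^{\lambda/2}.$$
Split the integers into $G=\lceil n/w\rceil$ groups of size at most $w$. Put $A=(n+1)2^n$, which exceeds $t$ and every subset sum. For $i=1,\dots,G$ and each subset of group $i$, with sum $y$, put the frequency $A(4G)^i+y$ into $\mathcal S$. Define
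$$T=t+\sum_{i=1}^GA(4G)^i,\qquad g=\theta\cos2\pi Tx_1 .$$
Then $2|\mathcal S|+1\le2G2^w+1\le R$. Since $G\lambda=O(n)$, the frequencies, $T$ and $(2|\mathcal S|)^{G+1}$ are all $2^{O(n)}$, with absolute implied constants. We may therefore take $\theta=2^{-C_2n}$, with $C_2$ absolute, so that (6) holds and $8\theta(2|\mathcal S|)^{G+1}\le1$.

*The mean.* Let $N_j$ be the number of ordered ways to write $T$ as a signed sum of $j$ elements of $\mathcal S$. Then
$$\int u=\sum_{j\ge0}\theta^{j+1}N_j .$$
Take such a sum with $j\le G$, and let $n_i$ be its signed number of terms from group $i$. Then $\sum_i(n_i-1)A(4G)^i$ is a multiple of $4GA$, and its absolute value is less than $(G+1)A$. So it vanishes. Since $|n_i-1|<4G$, reducing modulo successive powers of $4G$ gives $n_i=1$ for all $i$.

The sum therefore has exactly one term from each group, all with positive sign, and the corresponding subsets add up to $t$. Thus $N_j=0$ for $j<G$, and $N_G\ge1$ exactly when the instance is solvable. The terms with $j>G$ contribute at most $2\theta(2\theta|\mathcal S|)^{G+1}\le\theta^{G+1}/4$. Consequently
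$$\int u\ge\theta^{G+1}\ \text{ if the instance is solvable},\qquad\int u\le\tfrac14\theta^{G+1}\ \text{ otherwise}.$$
We have $\log(4/\theta^{G+1})=O(n^2/\lambda)$, which is at most $L$ when $C_1$ is large. So accuracy $\epsilon=2^{-L}$ decides the instance.

*The input.* Take $N=O(L)$ digits, enough for the required input accuracy. The grid samples of a cosine have TT cores that are $2\times2$ rotation matrices, and rounding their entries to $O(L)$ bits keeps that accuracy. Since $R\ge L^2$, this is a valid input for large $L$. It is written in time $R^{O(1)}=2^{o(n)}$.

An algorithm with cost $O(\exp(c\sqrt{L\lambda}))$ would thus decide Subset Sum in time $O(\exp(2c\sqrt{C_1}\,n))+2^{o(n)}$. For small $c$, this contradicts ETH. ∎

## E Limitation and Discussion

The results are asymptotic. The constants depend on the dimension and on $B$, and the set of starting points is very large. A sufficiently accurate trigonometric initial guess would replace that set by a single run. Algorithm 1 works in the model space of Xu et al. (2025), but it is a different training procedure, and we prove nothing about ADAM applied to their loss. We do not treat curved boundaries, discontinuous leading coefficients or time-dependent equations.

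Ellipticity cannot be replaced in Theorem 4.2 by $L^2$ stability alone. On $\mathbb T^2$, consider
$$u+\partial_1u-\partial_2u=g(x_1)g(x_2),\qquad g(x)=x^2-x+\tfrac16\ \text{ on }[0,1].$$
The source is Lipschitz and has bounded rank across every cut. Its factor has Fourier coefficients $\hat g_0=0$ and $\hat g_\nu=(2\pi^2\nu^2)^{-1}$. The solution has Fourier coefficients $\hat g_\nu T_{\nu\mu}\hat g_\mu$, where
$$T_{\nu\mu}=\frac1{1+2\pi i(\nu-\mu)}=\int_0^1\frac{e^{-t}}{1-e^{-1}}\,e^{-2\pi i(\nu-\mu)t}\,dt .$$
The weight in this integral is bounded below, so $T\succeq cI$. Across the cut $(\infty,0)$, the $r$-th singular value of $u$ is therefore at least $cr^{-4}$, and $\operatorname{rank}_\epsilon u\ge c\,\epsilon^{-1/4}$.
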